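# A Short Proof of Probabilistic Finite $\mathcal L_2$-Gain Stabilization of Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Han, Bao and Huang gave linear matrix inequalities under which a data-driven controller keeps the long-run $\mathcal L_2$ gain below $\gamma$ with probability at least $1-\gamma_*^2/\gamma^2$, for an explicit constant $\gamma_*$. This article proves their theorem by superposition. The output is split into orthogonal responses, and one deterministic energy estimate bounds the responses to both the forecast and the filter corrections. The hypotheses are those used in the original proof: white noises with i.i.d. forecast error, a consistently initialized and convergent filter, and diverging expected disturbance energy of which the forecast has a limiting share. The limit in the theorem is read as a lower limit, which an example shows to be necessary. If the noises are i.i.d. and pairwise independent, the forecast error is nonzero and the limiting filter is stable, we also show that the probability tends to one for every $\gamma>\gamma_*$.

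## I. Introduction

The fundamental lemma [1] allows the finite trajectories of a linear time-invariant (LTI) system to be parameterized from data. Yan, Han, Bao and Huang [2] used such a parameterization for disturbance attenuation when the actuator, the sensors and the disturbance forecast all have random errors. Their main result [2, Theorem 3] states that a Kalman-type filter, combined with a feedback computed from linear matrix inequalities (LMIs), bounds the ratio of output energy to disturbance energy with a guaranteed probability.

The proof in [2], the only one known to us, is based on stochastic dissipativity. It expands the conditional expectation of a dissipation inequality for the true state, treating the estimate and its error as independent, and regroups the result through the Riccati equation. It then reaches the LMIs through a lemma on free variables in quadratic inequalities [2, Lemma 4], which rests on a further lemma from earlier work. Finally, it applies Markov's inequality and forms a nested probability. The threshold in that step is random and depends on the same noise as the output, so the step needs additional justification.

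In this paper, the LMIs are applied only to a noise-free system. They bound its output energy in terms of its input and its initial state. Each correction made by the filter acts on the closed loop as a new initial state, and the corrections are orthogonal, so their expected energies add. This removes the stochastic dissipation inequality, the conditioning, the independence assumption on the estimate, and both lemmas on quadratic inequalities. One application of Markov's inequality, at a deterministic level, finishes the proof. No lemma of [2] is used.

The ingredients are classical. Orthogonality of the innovations goes back to Kalman [3] and Kailath [4], and its use for evaluating quadratic costs is standard in stochastic control [5]. The deterministic estimate is the easy direction of the bounded real lemma [6]. Bernstein and Haddad [7] used one matrix to certify both an $\mathcal H_\infty$ and an $\mathcal H_2$ bound, and Zhou et al. [8] studied systems with one white input and one input of bounded power. The controller, the LMIs and the plan of passing from expected energy to probability belong to [2].

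Section II describes the setting. Section III contains the proof, followed by an almost sure refinement that the proof does not need. Section IV gives the example on the limit, and Section V concludes.

**Notation.** We write $\|x\|_M^2=x^\top Mx$ for a vector and $\|v\|_{[T]}^2=\sum_{k=1}^T\|v_k\|^2$ for a sequence. Vertical stacking is denoted by $\operatorname{col}$, and $*$ marks blocks determined by symmetry. Random vectors are orthogonal, written $a\perp b$, if $\mathbb E[ab^\top]=0$. A matrix is Schur if its spectral radius is less than one.

## II. Preliminaries and Problem Formulation

### A. Background on the Parameterizer

Consider a controllable LTI system with manifest variable $w=(y,u,d)$, and let $L$ be at least its lag. The pair $(u,d)$ is the input: after any admissible past of length $L$, the values $u_k,d_k$ are free and determine $y_k$. The admissible windows are
$$\operatorname{col}(w_{k-L},\dots,w_k)=\mathcal Fg_k,$$
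where $\mathcal F$ has full column rank and $g_k$ is called the parameterizer. Let $C,U,H$ be the row blocks of $\mathcal F$ for which
$$y_k=Cg_k,\qquad u_k=Ug_k,\qquad w_k=Hg_k .$$
In [2] they are written $\Pi_y\mathcal F$, $\Pi_u\mathcal F$ and $\Pi_f\mathcal F$.

Let $\mathcal F_0$ consist of the rows that produce $w_{k-L},\dots,w_{k-1}$ and $d_k$. Consecutive windows overlap, so $\mathcal F_0g_k$ is a linear function of $(g_{k-1},d_k)$. Solving with the pseudoinverse gives
$$g_k=\mathcal F_pg_{k-1}+\mathcal F_fd_k+\mathcal F_zz_k \tag{1}$$
for some $z_k$, where the columns of $\mathcal F_z$ are an orthonormal basis of $\ker\mathcal F_0$. For each $u_k$ there is exactly one window with zero past and $d_k=0$. Hence $U\mathcal F_z$ is invertible, and we can define
$$\mathcal E_u=\mathcal F_z(U\mathcal F_z)^{-1},\qquad \mathcal E_p=(I-\mathcal E_uU)\mathcal F_p,\qquad \mathcal E_f=(I-\mathcal E_uU)\mathcal F_f .$$

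### B. Problem Formulation

For $k\ge1$, the disturbance, the applied input and the measurement are
$$d_k=m_k+\Delta d_k,\qquad u_k=\bar u_k+\Delta u_k,\qquad w_k^m=w_k+n_k,$$
where $m_k=\mathbb E[d_k]$ is a deterministic forecast.

**Assumption 1.** The processes $\Delta d,\Delta u,n$ are zero-mean, white and mutually uncorrelated, with finite covariances $\mathcal S_d,\mathcal S_u,\mathcal S_n$. The process $\Delta d$ is i.i.d.

Given gains $K_g,K_d$, put $A=\mathcal F_p+\mathcal F_zK_g$ and $B=\mathcal F_f+\mathcal F_zK_d$. The controller of [2] is
$$
\begin{aligned}
\hat g_k^-&=A\hat g_{k-1}+Bm_k, &\qquad \bar u_k&=U\hat g_k^-,\\
\hat g_k&=\hat g_k^-+\nu_k, & \nu_k&=\mathcal K_k(w_k^m-H\hat g_k^-).
\end{aligned}\tag{2}
$$
Here $\hat g_k^-$ and $\hat g_k$ are the prior and posterior estimates, and we call $\nu_k$ the correction. With $\mathcal Q=\mathcal E_f\mathcal S_d\mathcal E_f^\top+\mathcal E_u\mathcal S_u\mathcal E_u^\top$ and a given $\mathcal P_0\ge0$, the filter gains are
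$$
\begin{aligned}
\mathcal P_k^-&=\mathcal E_p\mathcal P_{k-1}\mathcal E_p^\top+\mathcal Q,\\
\mathcal K_k&=\mathcal P_k^-H^\top(H\mathcal P_k^-H^\top+\mathcal S_n)^{-1},\\
\mathcal P_k&=(I-\mathcal K_kH)\mathcal P_k^- .
\end{aligned}\tag{3}
$$

**Assumption 2.** Recursion (3) is well defined, and $\mathcal P_k$ converges exponentially to a matrix $\mathcal P$.

Consequently $\mathcal N_k:=\mathcal P_k^--\mathcal P_k$ converges exponentially to $\mathcal N:=\mathcal E_p\mathcal P\mathcal E_p^\top+\mathcal Q-\mathcal P$. These are the matrices $\mathcal P,\mathcal N$ of [2, (35)–(36)], where this convergence is quoted from [9] as part of the setting.

If $\mathcal S_n>0$, $(\mathcal E_p,\mathcal Q^{1/2})$ is stabilizable and $(\mathcal E_p,H)$ is detectable, then Assumption 2 holds for every $\mathcal P_0\ge0$, and $\mathcal K_k\to\mathcal K$ with $(I-\mathcal KH)\mathcal E_p$ Schur [9, Ch. 4], [10]. Positive definiteness of the three covariances suffices for this, because the system is controllable and $L+1$ consecutive values of $w$ determine the parameterizer.

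Denote the estimation errors by $e_k=g_k-\hat g_k$ and $e_k^-=g_k-\hat g_k^-$.

**Assumption 3.** The vectors $\hat g_0,e_0$ have finite second moments and are uncorrelated with the noises. Moreover, $e_0\perp\operatorname{col}(1,\hat g_0)$ and $\mathbb E[e_0e_0^\top]=\mathcal P_0$.

This asks at time zero for a weaker form of what [2] uses at every time, namely that $e_k$ is centered, has covariance $\mathcal P_k$ and is independent of $\hat g_k$. Finally, put
$$s=\operatorname{tr}\mathcal S_d,\qquad D_T=\mathbb E\|d\|_{[T]}^2=\|m\|_{[T]}^2+sT .$$

**Assumption 4.** $D_T\to\infty$, and $\rho=\lim_{T\to\infty}\|m\|_{[T]}^2/D_T$ exists.

The limit $\rho$ is part of the statement in [2]. Divergence of $D_T$ is automatic when $\mathcal S_d\neq0$, and it is implicit in the proof in [2], which divides by $\lim D_T/T$. The forecast need not be bounded.

The quantity to be estimated is
$$\Gamma_T=\|y\|_{[T]}/\|d\|_{[T]},$$
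with $\Gamma_T=\infty$ when the denominator vanishes.

## III. Probabilistic Finite $\mathcal L_2$-Gain Stabilization

### A. Orthogonality of the Filter Corrections

We need one standard property of the filter. It holds for any $K_g$ and $K_d$.

**Lemma 1.** Under Assumptions 1–3, for every $k$ the vectors $\nu_1,\dots,\nu_k,e_k$ are orthogonal to one another and to $\operatorname{col}(1,\hat g_0)$. Their covariances are $\mathcal N_1,\dots,\mathcal N_k,\mathcal P_k$.

*Proof.* By (1) and (2), $e_k^--\mathcal F_pe_{k-1}-\mathcal F_f\Delta d_k$ lies in the range of $\mathcal F_z$, which $I-\mathcal E_uU$ annihilates. Since $Ue_k^-=\Delta u_k$, this gives
$$e_k^-=\mathcal E_pe_{k-1}+\mathcal E_f\Delta d_k+\mathcal E_u\Delta u_k. \tag{4}$$
With $r_k=He_k^-+n_k$, we also have
$$\nu_k=\mathcal K_kr_k,\qquad e_k=e_k^--\nu_k. \tag{5}$$

The case $k=0$ is Assumption 3. Suppose that the claim holds for $k-1$, and let $\zeta=\operatorname{col}(1,\hat g_0,\nu_1,\dots,\nu_{k-1})$. Both $\zeta$ and $e_{k-1}$ are affine in the initial data and the earlier noises, so they are orthogonal to the noises at time $k$. By (4), $e_k^-$ has covariance $\mathcal P_k^-$ and is orthogonal to $\zeta$ and $n_k$. Thus $r_k,\nu_k,e_k\perp\zeta$. By (3),
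$$\mathbb E[e_kr_k^\top]=\mathcal P_k^-H^\top-\mathcal K_k(H\mathcal P_k^-H^\top+\mathcal S_n)=0,$$
so $e_k\perp\nu_k$. Therefore $\mathbb E[e_ke_k^\top]=\mathbb E[e_k(e_k^-)^\top]=(I-\mathcal K_kH)\mathcal P_k^-=\mathcal P_k$, and $\nu_k$ has covariance $\mathcal P_k^--\mathcal P_k$. ∎

### B. The General Case

The following is the main theorem of [2].

**Theorem 2.** Let Assumptions 1–4 hold and let $\gamma_1,\gamma_2\ge0$. Suppose that symmetric matrices $W,X$ and matrices $Y_g,K_d$ satisfy
$$W>0,\qquad \operatorname{tr}X\le\gamma_2^2\operatorname{tr}\mathcal S_d,\qquad
\begin{bmatrix}X&*&*\\ \mathcal N^{1/2}&W&*\\ C\mathcal P^{1/2}&0&I\end{bmatrix}\ge0, \tag{6}$$
$$\begin{bmatrix}W&*&*&*\\0&\gamma_1^2I&*&*\\ CW&0&I&*\\ \mathcal F_pW+\mathcal F_zY_g&\mathcal F_f+\mathcal F_zK_d&0&W\end{bmatrix}\ge0. \tag{7}$$
Put $\gamma_*=\sqrt{\rho\gamma_1^2+(1-\rho)\gamma_2^2}$. Then the controller (2) with $K_g=Y_gW^{-1}$ achieves, for every $\gamma>0$,
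$$\liminf_{T\to\infty}\mathbb P\{\Gamma_T\le\gamma\}\ \ge\ 1-\frac{\gamma_*^2}{\gamma^2}. \tag{8}$$

*Proof.* *Step 1: a deterministic estimate.* Let $M=W^{-1}$. Taking a Schur complement in (6), and then the trace, gives
$$\operatorname{tr}(M\mathcal N+C^\top C\mathcal P)\le\gamma_2^2s. \tag{9}$$
For any vectors $x,v$, evaluating the quadratic form (7) at $\operatorname{col}(Mx,\,v,\,-Cx,\,-M(Ax+Bv))$ gives
$$\|Cx\|^2+\|Ax+Bv\|_M^2\le\|x\|_M^2+\gamma_1^2\|v\|^2 .$$
In particular, $\|Cx\|\le\|x\|_M$. Sum along any solution of $x_k=Ax_{k-1}+Bv_k$ and apply this last bound to $x_T$. The result is
$$\sum_{k=0}^T\|Cx_k\|^2\le\|x_0\|_M^2+\gamma_1^2\|v\|_{[T]}^2. \tag{10}$$

*Step 2: superposition.* By (2), $\hat g_k=A\hat g_{k-1}+Bm_k+\nu_k$. Let $x_k=Ax_{k-1}+Bm_k$ with $x_0=\hat g_0$. Since $y_k=C(\hat g_k+e_k)$,
$$y_k=Cx_k+\sum_{j=1}^kCA^{k-j}\nu_j+Ce_k. \tag{11}$$
As $x_k$ is affine in $\hat g_0$, Lemma 1 shows that the terms on the right are mutually orthogonal. Hence
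$$\mathbb E\|y\|_{[T]}^2=\mathbb E\|Cx\|_{[T]}^2+\sum_{j=1}^T\mathbb E\sum_{k=j}^T\|CA^{k-j}\nu_j\|^2+\sum_{k=1}^T\mathbb E\|Ce_k\|^2 .$$
Apply (10) to $x$, and also to the zero-input solution starting from each $\nu_j$. This yields
$$
\begin{aligned}
\mathbb E\|y\|_{[T]}^2&\le\mathbb E\|\hat g_0\|_M^2+\gamma_1^2\|m\|_{[T]}^2+\sum_{k=1}^T\operatorname{tr}(M\mathcal N_k+C^\top C\mathcal P_k)\\
&\le c+\gamma_1^2\|m\|_{[T]}^2+\gamma_2^2sT,
\end{aligned}\tag{12}
$$
where $c$ does not depend on $T$, by (9) and Assumption 2. By Assumption 4, the last line equals $(\gamma_*^2+o(1))D_T$.

*Step 3: from energy to probability.* Let
$$R_T=\|d\|_{[T]}^2-D_T=2\sum_{k=1}^Tm_k^\top\Delta d_k+\sum_{k=1}^T\big(\|\Delta d_k\|^2-s\big).$$
The first term has mean zero and variance at most $4sD_T$. The second vanishes if $s=0$. Otherwise its expected absolute value is $o(T)=o(D_T)$, because averages of integrable i.i.d. variables converge in $L^1$ to their mean. Thus $\mathbb E|R_T|=o(D_T)$.

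If $\Gamma_T>\gamma$, then $D_T\le\gamma^{-2}\|y\|_{[T]}^2+|R_T|$. Markov's inequality at the deterministic level $D_T$ now gives
$$\mathbb P\{\Gamma_T>\gamma\}\le\frac{\gamma^{-2}\,\mathbb E\|y\|_{[T]}^2+\mathbb E|R_T|}{D_T}\le\frac{\gamma_*^2}{\gamma^2}+o(1).\qquad\blacksquare$$

*Remark 1.* In [2, (39)], the conclusion is that the inequality (8), written with $\lim$, holds with probability one for $\gamma\ge\gamma_*$. Both sides of (8) are deterministic numbers, so the outer probability adds nothing. Whenever the limit exists, (8) is exactly the stated bound. Section IV shows that the limit can fail to exist at $\gamma=\gamma_*$, so the lower limit is needed for a statement covering the whole range.

*Remark 2.* Estimate (10) explains why one matrix $W$ serves in both (6) and (7). Its input term bounds the response to the forecast. Its initial-state term bounds the expected energy of the entire response to the $k$th correction by $\operatorname{tr}(W^{-1}\mathcal N_k)$.

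### C. The Case with Independent Noises

The proof of the theorem of [2] is now complete. When the measurement noise is also i.i.d. and the filter is stable, (11) and (12) give more. The initial covariance $\mathcal P_0$ may then be an incorrect guess.

**Theorem 3.** Let Assumptions 1, 2 and 4 and the LMIs (6)–(7) hold, and use the controller of Theorem 2. Suppose also that

1. $\Delta d,\Delta u,n$ are i.i.d. processes that are pairwise independent;
2. $\mathcal S_d\ne0$, and $\mathcal K_k\to\mathcal K$ with $(I-\mathcal KH)\mathcal E_p$ Schur.

Then, for arbitrary $g_0$ and $\hat g_0$,
$$\limsup_{T\to\infty}\Gamma_T\le\gamma_*\quad\text{almost surely.} \tag{13}$$
Consequently, for every $\gamma>\gamma_*$,
$$\lim_{T\to\infty}\mathbb P\{\Gamma_T\le\gamma\}=1,\qquad
\mathbb P\Big\{\lim_{T\to\infty}\mathbb P\{\Gamma_T\le\gamma\mid d\}=1\Big\}=1. \tag{14}$$

*Proof.* See the Appendix. ∎

Condition 2 holds whenever the three covariances are positive definite. The second identity in (14) covers the other natural reading of the nested probability in [2], in which the inner probability is conditioned on the disturbance path.

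## IV. Example

Let $u,d$ be scalar and $y_k=\operatorname{col}(u_k,d_k)$. Take $L=0$, $g_k=y_k$, and independent standard Gaussian white noises. Then
$$C=I,\quad \mathcal F_p=\mathcal E_p=0,\quad \mathcal F_z=\mathcal E_u=\operatorname{col}(1,0),\quad \mathcal F_f=\mathcal E_f=\operatorname{col}(0,1).$$
Moreover, $\mathcal P_k=\mathcal P$ for $k\ge1$, and $\mathcal P+\mathcal N=I$. The LMIs hold with $W=X=I$, $Y_g=0$, $K_d=0$, $\gamma_1^2=1$ and $\gamma_2^2=2$. The controller is $\bar u=0$, so
$$\Gamma_T^2=1+\|\Delta u\|_{[T]}^2/\|d\|_{[T]}^2 .$$

Let $t_i=2^{3^i}$ for $i\ge1$. Set $m_k=1$ if $t_i<k\le t_i+t_i^{2/3}$ for some $i$, and $m_k=0$ otherwise. Then $\mu_T:=\|m\|_{[T]}^2=O(T^{2/3})$, so $\rho=0$ and $\gamma_*^2=2$. The strong law of large numbers gives $\Gamma_T\to\gamma_*$ almost surely. Thus the constant in (13) cannot be lowered.

The event $\Gamma_T\le\gamma_*$ is the event that $Z_T:=\|d\|_{[T]}^2-\|\Delta u\|_{[T]}^2$ is nonnegative. We have
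$$Z_T=\mu_T+2\sum_{k=1}^Tm_k\Delta d_k+\sum_{k=1}^T(\Delta d_k^2-\Delta u_k^2).$$
The middle term has variance $o(T)$, so $(Z_T-\mu_T)/(2\sqrt T)$ is asymptotically standard normal. The ratio $\mu_T/\sqrt T$ tends to $0$ along $T=t_i$ and to $\infty$ along $T=2t_i$. Hence $\mathbb P\{\Gamma_T\le\gamma_*\}$ tends to $1/2$ along the first sequence and to $1$ along the second, and it has no limit.

## V. Conclusion

The probabilistic gain bound of [2] follows from a deterministic energy estimate, the orthogonality of the filter corrections, and Markov's inequality. The argument uses only second moments and allows unbounded forecasts. Under the additional hypotheses of Theorem 3, the same LMIs bound the long-run gain by $\gamma_*$ almost surely. In that setting, the remaining question is how quickly the failure probability decays with the horizon.

## Appendix

### A. Proof of Theorem 3

We use the usual truncation argument for linear processes. A related ergodic theorem, for bounded deterministic signals and noise with bounded fourth moments, is in [11, Ch. 2]. Let $\xi_k=\operatorname{col}(\Delta d_k,\Delta u_k,n_k)$ for $k\ge1$, with covariance $\mathcal S$, and let $\xi_k=0$ for $k\le0$.

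*The impulse response.* By (4) and (5), $e_k$ obeys a linear recursion driven by $\xi_k$, with bounded coefficients and state matrix $(I-\mathcal K_kH)\mathcal E_p$. This matrix has a Schur limit, so in a suitable norm it is a uniform strict contraction for all large $k$. The transition matrices therefore decay geometrically, uniformly in the starting time.

By (10), $CA^j\to0$. The observable part of $(C,A)$ is thus Schur, and $CA^j$ also decays geometrically. Substituting (4) and (5) into (11) gives
$$y_k=a_k+b_k+\sum_{j=0}^{k-1}G_{k,j}\xi_{k-j},\qquad \|G_{k,j}\|\le c_1\lambda^j,\quad 0<\lambda<1. \tag{15}$$
Here $b_k\to0$ is the response to $(\hat g_0,e_0)$. The sequence $a$ is the deterministic response to $m$ from the zero state, so $\|a\|_{[T]}\le\gamma_1\|m\|_{[T]}$ by (10). For fixed $j$, the matrix $G_{k,j}$ is a fixed polynomial expression in $\mathcal K_{k-j},\dots,\mathcal K_k$, so it has a limit $G_j$.

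The matrices $G_{k,j}$ do not depend on $m$, $\hat g_0$ or $e_0$. To bound them, consider the loop with $m=0$, $\hat g_0=0$, and a centered $e_0$ of covariance $\mathcal P_0$ independent of $\xi$. This loop satisfies Assumption 3, and
$$\mathbb E\|y_k\|^2\ge\sum_{j<J}\operatorname{tr}(G_{k,j}\mathcal SG_{k,j}^\top)\qquad(k\ge J).$$
Dividing (12) by $T$ and letting $T\to\infty$ gives, for every $J$,
$$\sigma_J:=\sum_{j<J}\operatorname{tr}(G_j\mathcal SG_j^\top)\le\gamma_2^2s. \tag{16}$$

*Two laws of large numbers.* Fix $i,j\ge0$ and a deterministic sequence $h$ with $\|h\|_{[T]}^2=O(D_T)$. Almost surely,
$$\frac1T\sum_{k=1}^T\xi_{k-i}\xi_{k-j}^\top\to\delta_{ij}\mathcal S,\qquad \sum_{k=1}^Th_k^\top\xi_{k-j}=o(D_T), \tag{17}$$
where $\delta_{ij}$ is the Kronecker delta.

For the first statement, each block of the summand involves at most two of the three processes. For $k>\max(i,j)$, that block is integrable and i.i.d. along each residue class of $k$ modulo $|i-j|+1$. The strong law applies to each class.

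For the second, we use Kolmogorov's criterion [12, Ch. 2]: if $\eta_k$ are independent and centered, $\beta_k\uparrow\infty$ and $\sum_k\mathbb E[\eta_k^2]/\beta_k^2<\infty$, then $\sum_{k\le T}\eta_k=o(\beta_T)$ almost surely. Apply it to each of the three processes with $\beta_k=1+D_k+\|h\|_{[k]}^2=O(D_k)$, noting that
$$\sum_{k\ge1}\frac{\|h_k\|^2}{\beta_k^2}\le\sum_{k\ge1}\Big(\frac1{\beta_{k-1}}-\frac1{\beta_k}\Big)\le1 .$$

*Truncation.* Return to the original loop, and recall that $D_T\ge sT$ with $s>0$. Let $v_k=\sum_{j<J}G_j\xi_{k-j}$. Expanding the squares and using (16) and (17), we obtain almost surely
$$\|d\|_{[T]}^2=(1+o(1))D_T,$$
$$\|a+v\|_{[T]}^2=\|a\|_{[T]}^2+T\sigma_J+o(D_T)\le(\gamma_*^2+o(1))D_T .$$
Since $b_k\to0$, $G_{k,j}\to G_j$ and $\|\xi\|_{[T]}^2/T\to\operatorname{tr}\mathcal S$, the triangle inequality in (15) gives
$$\|y-a-v\|_{[T]}\le o(\sqrt T)+\frac{c_1\lambda^J}{1-\lambda}\|\xi\|_{[T]} .$$
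Therefore, almost surely,
$$\limsup_{T\to\infty}\Gamma_T\le\gamma_*+\frac{c_1\lambda^J}{1-\lambda}\sqrt{\frac{\operatorname{tr}\mathcal S}{s}} .$$
Letting $J\to\infty$ proves (13). For $\gamma>\gamma_*$, the indicator of $\{\Gamma_T\le\gamma\}$ then tends to one almost surely. Dominated convergence and its conditional version give (14). ∎

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[2] Y. Yan, S. Han, J. Bao and B. Huang, "Data-driven probabilistic finite $\mathcal L_2$-gain stabilization of stochastic linear systems," arXiv:2604.13707, 2026.

[3] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Eng.*, vol. 82, 1960.

[4] T. Kailath, "An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise," *IEEE Trans. Autom. Control*, vol. 13, 1968.

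[5] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[6] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[7] D. S. Bernstein and W. M. Haddad, "LQG control with an $H_\infty$ performance bound: A Riccati equation approach," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[8] K. Zhou, K. Glover, B. Bodenheimer and J. Doyle, "Mixed $\mathcal H_2$ and $\mathcal H_\infty$ performance objectives I: Robust performance analysis," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[9] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979; Dover, 2005.

[10] W. W. Hager and L. L. Horowitz, "Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems," *SIAM J. Control Optim.*, vol. 14, 1976.

[11] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

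[12] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
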